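# Knowing the Unseen Whenever It Is Knowable: Extrapolating Vocabularies of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Many corpus measurements count types and grow with the sample: words, word pairs that share a context, sentences derivable from a few extracted rules. We say that such a vocabulary has *order* $k$ if a type is attested exactly when the corpus contains a witness for it made of at most $k$ units. The units (words, sentences or whole documents) are i.i.d. from an unknown discrete source, and their number is Poisson. For known $k$, we propose an estimator, free of tuning parameters, of the vocabulary size in a sample $t$ times as large.

Our main result is its *universal consistency*. At any fixed source, if some predictor is consistent in relative error for some $t>1$, even one that knows the source, then our estimator is consistent for every fixed $t>1$. It is strongly consistent whenever the vocabulary size obeys a strong law of large numbers.

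We also determine how far one can extrapolate in the worst case over vocabularies and sources. If the relative fluctuations of the count are at most $\delta\to0$, the relative error can vanish if and only if $t^k=o(\log(1/\delta))$. For fixed $t^k$ the optimal error is $\delta^{\min(1,2/t^k)+o(1)}$.

## 1 Introduction

Corpora of different sizes can be compared only after their measurements have been brought to a common size. With this motivation, Bhat and Sproat (2009) gave a consistent estimator of the number of word types, assuming that every word has probability of order $1/n$ in a sample of size $n$. Their tools were the *profile* of the sample, which counts the types of each frequency, and the *shadow* of the source, which records the word probabilities without their labels.

The same need arises for counts that these tools do not reach. How many word pairs will share a context in a corpus ten times as large? How many forms will be derivable by analogy from three attested forms? Such a type is attested by several parts of the corpus jointly. Its witnesses overlap, so it has no evident frequency. Moreover, one sentence can attest many types at once, so the types are strongly dependent.

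We treat all counts of this kind, for i.i.d. units, Poisson sample sizes and witnesses of at most $k$ units. We construct a *virtual frequency* for each type, and show that its distribution is that of a word frequency, with a random rate, in a sample of size $n^k$ (Theorem 1). This leads to an estimator that is consistent at every source at which consistent prediction is possible (Theorem 2). Its error is controlled by the fluctuations of the count itself at sizes up to $n$ (Theorem 3). In the worst case, neither its range of extrapolation nor its error exponent can be improved (Theorem 4).

## 2 Previous Work

The closest work falls into three groups.

1. *One type per observation.* Good and Toulmin (1956) extrapolate to twice the sample size. Orlitsky et al. (2016) reach $n\log n$ and show that this order is optimal; see also (Valiant and Valiant, 2016). Polyanskiy and Wu (2021) find the optimal error exponent for each fixed factor. Hao and Li (2020) treat types seen a prescribed number of times. In the basic model the expected growth curve is a Bernstein function, as surveyed in (Dębowski, 2026).

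2. *Several types per observation.* Eriksson (2026) allows each observation to be a set of types with arbitrary internal dependence, and obtains rates for sets of bounded size. This falls under $k=1$ below. Theorems 2 and 3 need no size bound and appear to be new even in that case.

3. *Several observations per type.* Amossen et al. (2010) count the pairs linked through a common element, using samples selected by the values of the output attributes. That design is unavailable for text not yet collected. In combinatorics, Friedgut et al. (2015) prove that if a monotone property has minimal sets of size at most $k$, then its probability at density $p$, divided by $p^k$, is decreasing. Lemma 1 strengthens this to an exact mixture representation.

We borrow several devices. Splitting a union according to its first satisfied term is familiar from (Karp and Luby, 1983). Bessel and Laguerre functions occur in the bias analysis of (Orlitsky et al., 2016). Our rule for comparing successive estimates is a variant of that in (Lepski, 1990). The lower bounds in Section 4 use a reduction to two published bounds for ordinary words.

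## 3 A Universal Estimator of Vocabulary Size

### 3.1 A Formulation by Witnesses

A *corpus* is a finite multiset of *units* from a countable set. Units arrive at the times of a Poisson process of rate one, and are i.i.d. according to an unknown *source*. Write $S_s$ for the corpus at time $s$, and call $s$ its size. Keeping each occurrence in $S_s$ independently with probability $p$ gives a corpus distributed as $S_{ps}$.

**Definition 1** *A* vocabulary of order $k$ *is a countable set $\Omega$ of types, where each type $w$ has a weight $\alpha_w>0$ and a family of* witnesses. *A witness is a nonempty multiset of at most $k$ units. A type is* attested *in $S$ if $S$ contains one of its witnesses. The total weight $V(S)$ of the attested types is required to be finite for every corpus.*

Unit weights give ordinary counts. Some examples are:

- the words or $n$-grams in a collection of documents ($k=1$);
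- the word pairs that occur in a common context ($k=2$);
- the forms obtained by proportional analogy from three attested forms ($k=3$);
- the test sentences derivable with at most $k$ rules read off a treebank, weighted by their probabilities.

The witnesses and $k$ are known. We write $V(s)=V(S_s)$ and assume that some type is attested with positive probability. Given $S_n$ and $t>1$, we wish to predict $V(tn)$. Throughout,

$$\tau=t^k,\qquad \bar\tau=\max(\tau,2).$$

### 3.2 Virtual Frequencies

A word of frequency $N$ disappears with probability $(1-v)^N$ when tokens are kept with probability $v$. The next lemma shows that any system of overlapping witnesses obeys the same law, with a random $N$.

Let $H$ be a finite list of nonempty sets, each of size at most $k$. Keep each element independently with probability $v^{1/k}$. Let $f_H(v)$ be the probability that no set of $H$ is kept entirely.

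**Lemma 1** *There is a random variable $N_H\in\{0,1,2,\dots\}$, equal to zero exactly when $H$ is empty, such that*

$$f_H(v)=\mathbb E\,(1-v)^{N_H},\qquad 0\le v\le1. \tag{1}$$

*Adding sets to $H$ does not decrease $\mathbb P(N_H>r)$ for any $r$.*

**Proof:** Give the elements independent times $U_i\in[0,1]$ with $\mathbb P(U_i\le v)=v^{1/k}$. A set is *complete* once all its elements have arrived. Let $\Theta_H$ be the first time that a set of $H$ is complete, with $\Theta_H=\infty$ for the empty list. Then $f_H(v)=\mathbb P(\Theta_H>v)$.

For nonempty $H$, call $(i,e)$ the *first pair* if $U_i=\Theta_H$ and $e$ is the earliest set in the list that is complete at that time. For any $i\in e\in H$, form a shorter list $H(i,e)$ in two steps:

1. delete $e$ and every later set that contains $i$;
2. erase the elements of $e$ from the remaining sets.

Up to ties, which have probability zero, $(i,e)$ is the first pair exactly when $i$ is the last element of $e$ to arrive and no set of $H(i,e)$ is complete at time $U_i$. Indeed, the deleted sets contain $i$ and cannot be complete earlier. The remaining sets are precisely those that must still be incomplete.

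If $H(i,e)$ contains an empty set, then $(i,e)$ is never first, and we omit it from the sums below. The times in $H(i,e)$ are independent of those in $e$. Hence

$$f_H(v)=\sum_{(i,e)}\int_v^1\frac1k\,u^{|e|/k-1}f_{H(i,e)}(u)\,du. \tag{2}$$

Set $N_H=0$ for the empty list. Otherwise let $(i,e)$ be the first pair, put $u=U_i$, and define recursively, with the same arrival times,

$$N_H=1+Z+N_{H(i,e)}. \tag{3}$$

Here $Z$ is drawn afresh from the negative binomial law with generating function

$$\left(\frac{u}{\psi(u)}\right)^{1-|e|/k},\qquad \psi(u)=1-(1-u)z.$$

This is a probability law because $|e|\le k$. It is concentrated at zero when $|e|=k$.

We claim that, for $z,v\in[0,1]$,

$$\mathbb E\left[z^{N_H};\,\Theta_H>v\right]=f_H(\psi(v)). \tag{4}$$

This holds for the empty list. By induction on the length of the list, the left side equals

$$\sum_{(i,e)}\int_v^1\frac1k\,u^{|e|/k-1}\,z\left(\frac u{\psi(u)}\right)^{1-|e|/k}f_{H(i,e)}(\psi(u))\,du.$$

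The powers of $u$ cancel. Since $\psi'=z$ and $\psi(1)=1$, a change of variable and Equation (2) give (4). Taking $v=0$ proves (1).

Now let $H'$ be $H$ with one more set $e$. If $e$ contains a set of $H$, then $f_{H'}=f_H$. Otherwise let $H/e$ be $H$ with the elements of $e$ erased. Then $f_H(v)-f_{H'}(v)=v^{|e|/k}f_{H/e}(v)$. Dividing by $v=1-z$ gives

$$\sum_{r\ge0}\big[\mathbb P(N_{H'}>r)-\mathbb P(N_H>r)\big]z^r=(1-z)^{-(1-|e|/k)}\,\mathbb E\,z^{N_{H/e}}.$$

Both factors on the right have nonnegative coefficients. ∎

### 3.3 Profiles and Shadows

Treat the occurrences in a corpus $S$ as distinct elements, and list the sets of occurrences that witness a type $w$. Lemma 1 gives a *virtual frequency* $N_w$. By (1), its law does not depend on the order of the list. Define the *profile* of $S$ and its tails by

$$\varphi_r(S)=\sum_w\alpha_w\,\mathbb P(N_w=r\mid S)\quad(r\ge1),\qquad T_r(S)=\sum_{j>r}\varphi_j(S)\quad(r\ge0).$$

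These are functions of the corpus alone, and $T_0=V$. For ordinary words with $k=1$, $\varphi_r$ is the number of words seen $r$ times. By Lemma 1, every $T_r$ is nondecreasing as units are added.

Let $G(S,v)$ be the expected vocabulary size when each occurrence in $S$ is kept with probability $v^{1/k}$. Equation (1) gives

$$G(S,v)=\sum_{r\ge1}\varphi_r(S)\big(1-(1-v)^r\big)=v\sum_{r\ge0}(1-v)^r\,T_r(S),\qquad 0<v\le1. \tag{5}$$

In particular, $G(S,\cdot)$ is concave and $vV(S)\le G(S,v)\le V(S)$.

**Theorem 1** *For every vocabulary of order $k$ and every source, there is a measure $\nu$ on $(0,\infty)$ such that, for all $s>0$ and $r\ge1$,*

$$\mathbb E\,\varphi_r(S_s)=\int e^{-ys^k}\frac{(ys^k)^r}{r!}\,d\nu(y),\qquad \mathbb E\,V(s)=\int\big(1-e^{-ys^k}\big)\,d\nu(y). \tag{6}$$

*Infinite values are allowed.*

**Proof:** Let $F_w(u)$ be the probability that $w$ is not attested at size $u^{1/k}$. By thinning and (1), its virtual frequency in $S_s$ satisfies

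$$\mathbb E\,z^{N_w}=F_w\big(s^k(1-z)\big),\qquad 0\le z\le 1.$$

The left side is a power series with nonnegative coefficients. So the derivatives of $F_w$ alternate in sign on $(0,s^k)$ for every $s$, and $F_w(0+)=1$.

By Bernstein's theorem, $F_w$ is the Laplace transform of a probability measure $\nu_w$ on $[0,\infty)$. Thus $N_w$ is Poisson with random mean $ys^k$, where $y$ has law $\nu_w$. Take $\nu=\sum_w\alpha_w\nu_w$, restricted to $(0,\infty)$. ∎

For ordinary words, $y\,d\nu(y)$ is the shadow used in (Bhat and Sproat, 2009), following (Wagner et al., 2006).

### 3.4 A Family of Estimators

#### 3.4.1 Motivation

Equation (6) suggests applying the Good–Toulmin formula to the new profile, with $\tau$ in place of $t$:

$$V(tn)\approx\sum_{r\ge1}\big(1-(1-\tau)^r\big)\varphi_r .$$

For $\tau>2$ these coefficients grow exponentially. We therefore write $(1-\tau)^r$ as an integral of a Laguerre polynomial $L_r$ and truncate the integral. For $M\ge1$, put

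$$a=\frac1{2M\tau},\qquad \beta=\frac{\tau-a}{1-a},\qquad g_r=(1-a)^r\left[e^{-M}+\int_0^Me^{-x}L_r(\beta x)\,dx\right].$$

Then $g_0=1$. Our estimator at level $M$ is

$$\hat V_M=\sum_{r\ge1}(1-g_r)\,\varphi_r(S_n)=\sum_{r\ge0}(g_r-g_{r+1})\,T_r(S_n). \tag{7}$$

#### 3.4.2 Bias and Coefficients

Write $\epsilon_M=(M+3)e^{-M}$.

**Lemma 2** *For all $y\ge0$ and $r\ge0$,*

$$0\le\sum_{j\ge0}g_j\,\frac{e^{-y}y^j}{j!}-e^{-\tau y}\le\epsilon_M\big(1-e^{-\tau y}\big), \tag{8}$$

$$|g_r|\le\tfrac52\,M\,e^{M(\bar\tau/2-1)}(1-a)^r. \tag{9}$$

**Proof:** We use the following classical facts for $x,u\ge0$ (Szegő, 1975):

$$|L_r(x)|\le e^{x/2},\qquad \sum_{r\ge0}L_r(x)\frac{u^r}{r!}=e^uJ_0(2\sqrt{xu}),\qquad \int_0^\infty e^{-x}J_0(2\sqrt{xu})\,dx=e^{-u}.$$

By the two identities, the middle expression in (8) equals

$$e^{-ay}\int_M^\infty e^{-x}\Big(1-J_0\big(2\sqrt{x(\tau-a)y}\big)\Big)\,dx.$$

The formula $J_0(x)=\pi^{-1}\int_0^\pi\cos(x\sin\theta)\,d\theta$ gives $0\le1-J_0(2\sqrt u)\le\min(2,u)$. So the expression lies between $0$ and $e^{-M}\min(2,(M+1)\tau y)$. Equation (8) now follows from

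$$\min\big(2,(M+1)u\big)\le(M+3)\frac u{1+u}\le(M+3)(1-e^{-u}).$$

For (9), note that $\beta\le\tau+1/M$. The bracket in the definition of $g_r$ is therefore at most $e^{-1}+\sqrt e\,Me^{M(\bar\tau/2-1)}$ in absolute value. ∎

### 3.5 Removing the Parameter

The best level $M$ depends on the source, but the bound $\epsilon_M$ on the relative bias does not. This lets the data choose the level.

**Definition 2** *Let $j$ be the first integer $j\ge5$ with $|\hat V_{j+1}-\hat V_j|>4\epsilon_j|\hat V_j|$, and set $V^*=\hat V_j$. If there is no such integer, set $V^*=\lim_j\hat V_j$.*

In the second case the limit exists because $\sum_j\epsilon_j<\infty$.

**Lemma 3** *Let $\mu>0$ and let $M\ge5$ be an integer. If $|\hat V_j-\mu|\le2\epsilon_j\mu$ for all integers $5\le j\le M$, then $|V^*-\mu|\le14\epsilon_M\mu$.*

**Proof:** For $j\ge5$ we have $\epsilon_j<0.06$ and $\epsilon_{j+1}\le\epsilon_j/2$. For $5\le j<M$,

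$$|\hat V_{j+1}-\hat V_j|\le3\epsilon_j\mu\le4\epsilon_j\hat V_j,$$

so the rule does not stop before $M$. Each later step that it accepts multiplies the estimate by a factor within $4\epsilon_j$ of one. Since $\sum_{j\ge M}4\epsilon_j\le8\epsilon_M$,

$$|V^*-\hat V_M|\le(e^{8\epsilon_M}-1)(1+2\epsilon_M)\mu\le12\epsilon_M\mu .$$

Adding $|\hat V_M-\mu|$ gives the claim. ∎

### 3.6 Consistency

Say that $V$ obeys a *weak law* if $V(n)/b(n)\to1$ in probability for some deterministic positive function $b$. Say that it obeys a *strong law* if the convergence is almost sure. Our main result needs no moment assumptions.

**Theorem 2** *Fix a vocabulary of order $k$ and a source as in Section 3.1, and let $n\to\infty$. The following are equivalent.*

- *(a) For some $t>1$, some predictor $\tilde V_n(S_n)$, which may depend on the source, satisfies $\tilde V_n/V(tn)\to1$ in probability.*
- *(b) $V$ obeys a weak law.*
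- *(c) For every $t>1$, $V^*/V(tn)\to1$ in probability.*

*If $V$ obeys a strong law, then for every $t>1$, $V^*/V(tn)\to1$ almost surely.*

**Proof:** Clearly (c) implies (a).

Assume (a), and choose an integer $J$ with $1-1/J\ge1/t$. Split $S_{tn}$ into $J$ independent corpora of size $tn/J$, and replace one part by an independent copy. Thin the $J-1$ common parts to a corpus of size $n$. Paired with either the old or the new large corpus, it has the law of $(S_n,S_{tn})$. The same prediction is thus consistent for both, so the ratio of their vocabulary sizes tends to one in probability.

Replacing all $J$ parts in turn shows that $V(tn)/V'(tn)\to1$ in probability for an independent copy $V'$. Let $b(tn)$ be a median of $V(tn)$, which is positive for large $n$. Then, for $\eta>0$,

$$\mathbb P\big(V(tn)>(1+\eta)b(tn)\big)\le2\,\mathbb P\big(V(tn)>(1+\eta)V'(tn)\big)\to0.$$

The lower tail is handled in the same way. This proves (b).

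It remains to pass from a law of large numbers to consistency. We give the almost sure argument in three steps. For the weak law, Steps 1 and 3 are applied along subsequences: every sequence $n_j\to\infty$ has a subsequence along which the countably many convergences used there are almost sure.

*Step 1. For fixed $v\in(0,1]$, we have $G(S_n,v)/b(v^{1/k}n)\to1$.*

Put $p=v^{1/k}$. Since $V$ is nondecreasing, $\limsup b(pn)/b(n)\le1$. Mark each arriving unit, once and for all, with probability $p$, and let $S'_n$ be the marked part of $S_n$. The process $(S'_n)$ has the law of $(S_{pn})$, so

$$\frac{V(S'_n)-b(pn)}{b(n)}\to0.$$

This quantity is at most $(V(n)+b(pn))/b(n)$ in absolute value. That bound does not depend on the marks and is eventually at most $3$. Averaging over the marks, bounded convergence gives $G(S_n,v)-b(pn)=o(b(n))$. Since $G(S_n,v)\ge vV(n)$, we also get $\liminf b(pn)/b(n)\ge v$. The claim follows.

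*Step 2. There are deterministic finite measures $\nu_n$ on $(0,\infty)$ such that $W_n(u)=\int(1-e^{-yu})\,d\nu_n(y)$ satisfies*

$$W_n(u)/b(u^{1/k}n)\to1\quad\text{for all }u\in D=\big(\mathbb Q\cap(0,1]\big)\cup\{\tau\}. \tag{10}$$

Fix $0<\theta<1/\tau$, and let $S$ be the corpus of size $\theta^{-1/k}n$. Consider the measure with mass $\varphi_r(S)$ at $\theta r$ for each $r\ge1$. By (5), it gives $W(u)=G(S,1-e^{-\theta u})$. By concavity,

$$(1-\theta u)\,G(S,\theta u)\le W(u)\le G(S,\theta u),\qquad u\in D.$$

By Step 1, $G(S,\theta u)/b(u^{1/k}n)\to1$ in probability. Given a finite subset of $D$ and a tolerance, take $\theta$ small. For all large $n$, some realization of $S$ then meets that tolerance on that subset. A diagonal choice gives (10).

*Step 3. The profile is close to the one determined by $\nu_n$.*

Put $\bar\varphi_r=\int e^{-y}y^r/r!\,d\nu_n(y)$ and

$$\Psi_n(z)=\frac1{b(n)}\sum_{r\ge1}\big(\varphi_r(S_n)-\bar\varphi_r\big)(1-z^r).$$

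This function is holomorphic in the unit disc, where it is bounded by $2(V(n)+W_n(1))/b(n)\to4$. At rational $z\in[0,1)$ it equals $\big(G(S_n,1-z)-W_n(1-z)\big)/b(n)$, which tends to zero by Steps 1 and 2. By Vitali's theorem, every Taylor coefficient of $\Psi_n$ tends to zero. Hence

$$V(n)-W_n(1)=o(b(n)),\qquad \varphi_r(S_n)-\bar\varphi_r=o(b(n))\quad\text{for each }r.$$

For fixed $M$, the sequence $g_r$ is absolutely summable by (9). Therefore

$$\hat V_M=\sum_{r\ge1}(1-g_r)\bar\varphi_r+o(b(n)).$$

By (8), the sum lies between $(1-\epsilon_M)W_n(\tau)$ and $W_n(\tau)$. With (10), this gives $\limsup|\hat V_M/b(tn)-1|\le\epsilon_M$ for each $M$. Lemma 3 then gives $\limsup|V^*/b(tn)-1|\le14\epsilon_M$ for every integer $M\ge5$. Let $M\to\infty$ and use $V(tn)/b(tn)\to1$. ∎

### 3.7 Uniform Error Bounds

For ordinary words, variance bounds follow from the independence of the types. Here we use the monotonicity of the tails $T_r$ instead. Write $\mathrm{sd}$ for the standard deviation and $\|\cdot\|_2$ for the root mean square, and put

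$$\sigma_n=\sup_{s\le n}\mathrm{sd}\,V(s).$$

**Theorem 3** *Take any vocabulary of order $k$ and any source with $\mathbb E\,V(n)^2<\infty$. Let $\mu=\mathbb E\,V(tn)$, and suppose that $\sigma_n\le\delta\mu$. Then for every $M\ge1$,*

$$\frac{\|\hat V_M-V(tn)\|_2}{\mu}\le e^{-M}\Big(M+3+11\,\tau M^2e^{M\bar\tau/2}\,\delta\Big). \tag{11}$$

*For every integer $M\ge5$,*

$$\mathbb P\big(|V^*-V(tn)|>15\epsilon_M\mu\big)\le120\,\tau^2M^2e^{M\bar\tau}\delta^2. \tag{12}$$

**Proof:** Let $v\in(0,1)$ and $v^{1/k}s\le n$. Consider $F=\sum_{r\ge0}c_rT_r(S_s)$ with $|c_r|\le A(1-v)^r$, and put

$$Z=A\sum_{r\ge0}(1-v)^rT_r(S_s)=\frac Av\,G(S_s,v).$$

The variable $G(S_s,v)$ is a conditional expectation of a copy of $V(v^{1/k}s)$. So $Z$ is square integrable, with $\mathrm{sd}\,Z\le(A/v)\sigma_n$. Also $|F|\le Z$.

Both $Z+F$ and $Z-F$ are nonnegative combinations of the $T_r$. They are therefore nondecreasing functions of the counts of the different units, and these counts are independent. By the Harris inequality (Last and Penrose, 2017), two such square-integrable functions have nonnegative covariance. Here that covariance is $\operatorname{Var}Z-\operatorname{Var}F$. Thus

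$$\mathrm{sd}\,F\le\frac Av\,\sigma_n. \tag{13}$$

We apply (13) twice. With $F=T_0$, $s=tn$, $v=1/\tau$ and $A=1$, it shows that $V(tn)$ is square integrable and

$$\mathrm{sd}\,V(tn)\le\tau\sigma_n. \tag{14}$$

With $F=\hat V_M$, $s=n$ and $v=a$, Equations (7) and (9) allow $A=5Me^{M(\bar\tau/2-1)}$. This gives

$$\mathrm{sd}\,\hat V_M\le10\,\tau M^2e^{M(\bar\tau/2-1)}\sigma_n. \tag{15}$$

Theorem 1 and (8) give $|\mathbb E\hat V_M-\mu|\le\epsilon_M\mu$. The triangle inequality now proves (11).

By Chebyshev's inequality and (15),

$$\mathbb P\big(|\hat V_j-\mu|>2\epsilon_j\mu\big)\le100\,\tau^2j^2e^{j\bar\tau}\delta^2 .$$

Since $\bar\tau\ge2$, the sum of these bounds over $5\le j\le M$ is at most $116\,\tau^2M^2e^{M\bar\tau}\delta^2$. By (14), $\mathbb P(|V(tn)-\mu|>\epsilon_M\mu)\le\tau^2e^{M\bar\tau}\delta^2$. Outside these events Lemma 3 applies, which proves (12). ∎

## 4 Limits of Extrapolation

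Define the worst-case relative error

$$\rho(k,t,\delta)=\sup_{n,\ \text{vocabulary}}\ \ \inf_{\tilde V}\ \ \sup_{\text{source}}\ \frac{\|\tilde V(S_n)-V(tn)\|_2}{\mathbb E\,V(tn)}.$$

The vocabulary has order $k$, and the sources are those that satisfy the hypotheses of Theorem 3.

**Theorem 4** *Let $\delta\to0$, with $k\ge1$ and $t>1$ allowed to depend on $\delta$.*

- *(i) $\rho(k,t,\delta)\to0$ if and only if $t^k=o(\log(1/\delta))$.*
- *(ii) If $t^k=\tau$ is fixed, then $\rho(k,t,\delta)=\delta^{\min(1,2/\tau)+o(1)}$.*

We use two published lower bounds. Let $R(\ell,m)$ be the minimax root mean square error, over all discrete distributions, of predicting the number of distinct values in $m$ i.i.d. draws from the first $\ell$ of them.

By Theorem 2 of (Orlitsky et al., 2016), there are absolute constants $c,C>0$ such that

$$R(\ell,m)\ge c\,(m-\ell)\,\ell^{-C\ell/(m-\ell)}\quad\text{whenever }m-\ell\ge C\ell. \tag{16}$$

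By Theorem 11 of (Polyanskiy and Wu, 2021), for each fixed $\theta>2$,

$$R(\ell,\theta\ell)\ge\ell^{\,1-1/\theta-o(1)}\quad\text{as }\ell\to\infty. \tag{17}$$

**Proof:** The upper bounds follow from (11). Take $M=\log(1/\delta)/\bar\tau$ for (i), and $M=2\log(1/\delta)/\bar\tau$ for (ii).

For the lower bounds we divide each word into $k$ shares, any $k-1$ of which reveal nothing about it. This is the usual additive secret sharing.

*The vocabulary.* Fix an integer $m\in[2\delta^{-2},4\delta^{-2}]$ and a large integer $B>m$, and put $q=m^4+B$. The units are the triples $(j,i,u)$, with a *block* $j\le B$, a *slot* $i\le k$ and a *share* $u\in\mathbb Z_q$. The units $(j,1,u_1),\dots,(j,k,u_k)$ together witness the type $u_1+\dots+u_k\in\mathbb Z_q$. There are also $m$ *padding* units, each witnessing a type of its own. All weights are one.

*The sources.* Define $\lambda$ by $B(1-e^{-\lambda t})^k=m$, and put $n=kB\lambda+m$. A source fixes one share for every slot of every block, and gives each of these $kB$ units probability $\lambda/n$. Each padding unit has probability $1/n$.

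The *label* of a block is the sum of its shares. A block is *complete* when all its $k$ units have appeared. The number $K(s)$ of complete blocks at size $s$ is binomial, with $\mathbb EK(tn)=m$. As $B\to\infty$ we have $\lambda\to0$, and hence $\mathbb EK(n)\to m/\tau$. Take $B$ so large that $\mathbb EK(n)\le m/\tau+1$.

For every such source, $m/2\le\mathbb EV(tn)\le2m$. Different types depend on disjoint sets of units, so $\operatorname{Var}V(s)\le\mathbb EV(s)$. Thus $\sigma_n/\mathbb EV(tn)\le\sqrt{2/m}\le\delta$, and all these sources are allowed.

*The reduction.* We claim that, for $1\le\ell<m$,

$$R(\ell,m)\le2m\rho+\sqrt m+1+m\,\mathbb P(K(n)>\ell)^{1/2}. \tag{18}$$

Let $Y_1,Y_2,\dots$ be i.i.d. from any discrete distribution, and let $h$ be an independent uniformly random map from their alphabet to $\mathbb Z_q$. Independently, draw the Poisson counts of all slots and padding units at sizes $n$ and $tn$.

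Order the blocks: first those complete at size $n$, then the others complete at size $tn$, then the rest. Give the $j$th block in this order the label $h(Y_j)$, and draw its shares uniformly subject to that sum. Given $h$, the labels are i.i.d. whatever the order, so the shares are independent of the counts. We have thus generated $(S_n,S_{tn})$ from a random allowed source.

If $K(n)\le\ell$, the corpus $S_n$ can be generated from $Y_1,\dots,Y_\ell$ and our own randomness. This is because the visible shares of incomplete blocks are uniform and independent of all the labels. In that case, apply an estimator $\tilde V$ and subtract the number of padding types at size $tn$, which we know. Otherwise predict zero.

Without the padding, $V(tn)$ is the number of distinct values among $h(Y_1),\dots,h(Y_{K(tn)})$. The root mean square error in predicting the number of distinct values among $Y_1,\dots,Y_m$ therefore has four parts:

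- the error of $\tilde V$, which can be made at most $2m\rho$ plus an arbitrarily small amount;
- the replacement of $K(tn)$ by $m$, which costs at most $\|K(tn)-m\|_2\le\sqrt m$;
- collisions of $h$, which cost at most $m\sqrt{m^2/q}\le1$;
- the event $K(n)>\ell$, on which the error is at most $m$.

Averaging over our own randomness does not increase the error. This proves (18).

*Part (i).* If $\tau\ne o(\log(1/\delta))$, then $\tau\ge c'\log m$ along a subsequence, for some $c'>0$. Take $\ell=\lceil2m/(c'\log m)\rceil$. The last term of (18) tends to zero by the Chernoff bound. By (16), $R(\ell,m)$ is at least a positive constant times $m$. So $\rho$ stays bounded away from zero along the subsequence.

*Part (ii).* If $\tau>2$, fix a rational $\theta\in(2,\tau)$ and choose $m$ so that $\ell=m/\theta$ is an integer. The last term of (18) again tends to zero. Since $1-1/\theta>1/2$, Equation (17) gives $\rho\ge m^{-1/\theta-o(1)}=\delta^{2/\theta+o(1)}$. Now let $\theta$ increase to $\tau$.

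If $1<\tau\le2$, use one source whose $B$ labels are all different. As $B\to\infty$, the expected conditional variance of $K(tn)$ given $S_n$ tends to $m(1-1/\tau)$. The independent padding only adds to this variance. So every predictor has error at least a constant times $\sqrt m$, and $\rho$ is at least a constant times $\delta$. ∎

## 5 Results and Discussion

We collect some consequences and limitations.

- **Adaptation.** By (12), $V^*$ is consistent throughout the range $t^k=o(\log(1/\delta))$ without knowing $\delta$. For fixed $\tau$ it also attains, in probability, the exponent of Theorem 4. To see this, take $M=\lfloor(2-\eta)\log(1/\delta)/\bar\tau\rfloor$ for any $\eta\in(0,1)$.

- **A checkable condition.** Suppose that adding a unit increases $V$ by at most $\Delta$. The Poincaré inequality and the Mecke formula (Last and Penrose, 2017) give
  $$\operatorname{Var}V(s)\le\mathbb E\sum_{x\in S_s}\big(V(S_s)-V(S_s-x)\big)^2\le k\Delta\,\mathbb EV(s),$$
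  because an attested type has at most $k$ indispensable occurrences. One may then take $\delta=(k\Delta/\mathbb EV(n))^{1/2}$. For fixed $k$ and $\Delta$, and $\mathbb EV(n)\to\infty$, extrapolation succeeds whenever $t=o\big((\log\mathbb EV(n))^{1/k}\big)$. At a fixed source the strong law also holds, by monotonicity and the Borel–Cantelli lemma at the sizes where $\mathbb EV=j^2$.

- **Long witnesses.** The order bound cannot be dropped from the uniform guarantee. For fixed $t>1$, Theorem 4 says that the worst-case error vanishes exactly when $\log_t\log(1/\delta)-k\to\infty$.

- **The total vocabulary.** Fix $k$, and let a finite, unweighted vocabulary $\Omega_n$ and its source vary with $n$. Suppose that each type is attested in $S_n$ with probability at least $c$, and that $\sigma_n\le n^{-\gamma}|\Omega_n|$, for constants $c,\gamma>0$. Splitting $S_{tn}$ into independent parts gives $\mu\ge(1-(1-c)^{\lfloor t\rfloor})|\Omega_n|$. With $t=M=\log\log n$, the bias bound and (15) give $\hat V_M/|\Omega_n|\to1$ in mean square. This is a mean square analogue, for every order, of the theorem of Bhat and Sproat (2009), and it uses neither $c$ nor $\gamma$.

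- **Scope.** Dependence within a unit is unrestricted, but different units must be independent. Theorem 4 concerns the hardest vocabularies of each order, and particular ones may be easier. The guarantees are for the exact profile, which may be costly to compute, although recursion (3) simulates it with at most one round per witness. We report no experiments.

## 6 Conclusion

We have shown that profiles and shadows exist for every count whose types have witnesses of at most $k$ units. Under i.i.d. Poisson sampling, they yield one estimator that is consistent at every source where any predictor can be. For relative fluctuations of size $\delta$ and fixed $k$, the worst-case limit on the extrapolation factor has order $(\log(1/\delta))^{1/k}$. The known logarithmic limit for words is the case $k=1$. How the estimator performs on real corpora remains to be tested.
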